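\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Null controllability for stochastic cascade systems of fourth order parabolic equations, from measurable sets in dimensions up to three}
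\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a cascade of $m$ backward stochastic fourth order parabolic equations is null controllable by one control in the drift of the first equation. The coefficients are only bounded and adapted. Each equation is driven by the preceding one, through its state or its martingale integrand, with a coefficient that has a fixed sign and stays away from zero on a cylinder $I\times G_1$ inside the control region. The set $G_1$ may be any nonempty open set in every dimension $n$, and any measurable set of positive measure if $n\le3$. The proof uses a local Carleman estimate with a square integrable diffusion term, and a new bound on the average of doubling indices.
\end{abstract}

\section{Introduction}

Fix $T>0$. Let $W(\cdot)$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, let $\{\mathcal F_t\}_{t\ge0}$ be its augmented natural filtration, and let $\F$ be the progressive $\sigma$-field. The spaces $L^2_{\mathcal F_t}(\Omega;H)$, $L^p_\F(0,T;H)$ and $L^2_\F(\Omega;C([0,T];H))$ have their usual meaning (see \cite{LZ}).

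Let $G\subset\R^n$ be a bounded connected open set with a $C^2$ boundary $\Gamma$, and put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Let $G_0\subset G$ be measurable. We write $\chi_S$ for the characteristic function of a set $S$, $|S|$ for its Lebesgue measure, $B_r(x)$ for an open ball, and $B_r=B_r(0)$.

For $m\ge1$ we study the following system for $y=(y_1,\dots,y_m)$ and $Y=(Y_1,\dots,Y_m)$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
&dy-\Delta^2y\,dt=(\mathbf Ay+\mathbf BY+\chi_{G_0}u\,e_1)\,dt+Y\,dW(t)&&\text{in }Q,\\
&y=\frac{\partial y}{\partial\nu}=0&&\text{on }\Sigma,\\
&y(T)=y^T&&\text{in }G.
\end{aligned}\right.
\end{equation}
Here $e_1=(1,0,\dots,0)$, $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G)^m)$, and $u\in L^2_\F(0,T;L^2(G_0))$ is a scalar control. The matrices $\mathbf A=(a_{ij})$ and $\mathbf B=(b_{ij})$ have entries in $L^\infty_\F(0,T;L^\infty(G))$, and $M\ge1$ is a bound for their operator norms. The system has a unique weak solution (see \cite[Chapter 4]{LZ})
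\[
(y,Y)\in\big[L^2_\F(\Omega;C([0,T];L^2(G)^m))\cap L^2_\F(0,T;H^2_0(G)^m)\big]\times L^2_\F(0,T;L^2(G)^m).
\]

\begin{definition}
System \eqref{sys} is null controllable at time $T$ if every $y^T$ admits a control $u$ for which $y(0)=0$, $\mathbb P$-a.s.
\end{definition}

The control has to reach $y_2,\dots,y_m$ through the coupling terms. We impose the following condition on them.

\begin{assumption}\label{as}
There are a measurable set $G_1\subset G_0$, an open interval $I\subset(0,T)$ with $0<|I|\le1$, and $\sigma>0$ such that:
\begin{enumerate}
\item[(i)] $a_{ij}=b_{ij}=0$ whenever $i\ge j+2$;
\item[(ii)] for each $j=1,\dots,m-1$, one of the four functions $\pm a_{j+1,j}$, $\pm b_{j+1,j}$ is at least $\sigma$ a.e.\ in $I\times G_1$, $\mathbb P$-a.s.;
\item[(iii)] either $G_1$ contains a ball, or $n\le3$ and $|G_1|>0$.
\end{enumerate}
\end{assumption}

Our main result reads as follows.

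\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, system \eqref{sys} is null controllable at time $T$. The control can be chosen to vanish outside $I\times G_1$ and to satisfy
\[
\E\int_I\int_{G_1}u^2\,dx\,dt\le e^{C/\sqrt{|I|}}\;\E\int_G|y^T|^2dx,
\]
where $C$ depends only on $G,G_1,T,m,M$ and $\sigma$.
\end{theorem}

\begin{remark}
Up to the numbering of the equations, the main theorem of Y.~Wang \cite{W} is the following special case: $m=2$, $\Gamma$ is $C^4$, $\mathbf B$ is diagonal with entries in $L^\infty_\F(0,T;W^{2,\infty}(G))$, $G_1$ is open, and $a_{21}$ or $-a_{21}$ is at least $\sigma$ in $(0,T)\times G_1$. It is asked in \cite[Remark 1.3]{W} whether controllability persists when $a_{21}\equiv0$ and the coupling is carried by the martingale integrand. Theorem \ref{thm:main} shows that it does, in every dimension, under the same sign condition on $b_{21}$.
\end{remark}

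\begin{remark}
Let $n\le3$, let (i) hold, and suppose that the subdiagonal entries depend only on $x$. Then it suffices that $\prod_{j<m}(|a_{j+1,j}|+|b_{j+1,j}|)$ be nonzero on a subset of $G_0$ of positive measure. Indeed, this subset is a countable union of sets on which (ii) holds for some $\sigma$. In particular, the couplings may change sign in every ball.
\end{remark}

\begin{remark}
We do not know whether sets without interior points are allowed in general when $n\ge4$; see Remark \ref{rem:dim}. We do not treat general measurable subsets of $Q$, and we do not claim that the bound on the control is optimal.
\end{remark}

The adjoint of \eqref{sys} is the forward system
\begin{equation}\label{adj}
\left\{\begin{aligned}
&dz+\Delta^2z\,dt=-\mathbf A^\top z\,dt-\mathbf B^\top z\,dW(t)&&\text{in }Q,\\
&z=\frac{\partial z}{\partial\nu}=0&&\text{on }\Sigma,\\
&z(0)=z^0\in L^2(G)^m&&\text{in }G.
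\end{aligned}\right.
\end{equation}
Its unique weak solution lies in the same space as $y$ (see \cite[Chapter 3]{LZ}). Theorem \ref{thm:main} will follow by duality from an observability estimate.

\begin{theorem}\label{thm:obs}
Under Assumption \ref{as}, every solution of \eqref{adj} satisfies
\[
\E\int_G|z(T)|^2dx\le e^{C/\sqrt{|I|}}\;\E\int_I\int_{G_1}z_1^2\,dx\,dt,
\]
with $C$ as in Theorem \ref{thm:main}.
\end{theorem}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on these data and on the sets that have been fixed. They may change from one occurrence to the next.

For open control regions there is a large literature. Deterministic cascades of second order are treated in \cite{GT}, and scalar fourth order equations in \cite{GK} and, with noise, in \cite{LW}. For stochastic systems of second order we mention \cite{LL} and the cascades of \cite{BEM}. Fadili and Maniar \cite{FM} control two backward heat equations coupled through the martingale integrand, and Fadili \cite{Fa} gives a rank criterion for constant matrices. X.~Liu \cite{Liu} removed the regularity assumption on the noise coefficient from the second order Carleman estimate. Stochastic systems containing fourth order equations are studied in \cite{HP,W}.

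Most results on measurable control regions rely on analyticity or on a spectral inequality. See \cite{AEWZ} for the heat equation, \cite{EMZ} for higher order equations with analytic coefficients, \cite{CL} for systems, and \cite{LWYZ,LWu} for stochastic equations. These tools do not apply to bounded coefficients that depend on both $t$ and $x$. For the heat equation this difficulty was overcome recently by Zhu \cite{Zhu} for $n=1$, and by M.~Wang and C.~Zhang \cite{WZ} for all $n$. The proof in \cite{WZ} uses the almost monotone Gaussian frequency of the heat operator, and we know of no counterpart for $\partial_t+\Delta^2$. To our knowledge, Theorem \ref{thm:obs} for measurable $G_1$ is new even for the deterministic scalar equation $z_t+\Delta^2z+a(t,x)z=0$ with $a\in L^\infty(Q)$.

We now state the two estimates behind Theorem \ref{thm:obs}. We call $(v,f,g)$ a \emph{localized solution} if $v$ lies in the same space as $y$, $f,g\in L^2_\F(0,T;L^2(G)^m)$, and
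\begin{equation}\label{loc}
dv+\Delta^2v\,dt=f\,dt+g\,dW(t)\quad\text{in }Q,\qquad v(0)=v(T)=0.
\end{equation}
These processes are extended by zero to $t\in\R$. For $S\subset G$ and an interval $J$ we write
\[
\|v\|_S^2=\E\int_\R\int_S|v|^2dx\,dt,\qquad \|v\|_{J\times S}=\|\chi_Jv\|_S.
\]

For a symmetric matrix $H$ put $H[\xi]=H\xi\cdot\xi$. For a unit vector $\nu$ put $\Xi(\nu)=\{\xi\in\R^n:|\xi-\nu|=\sqrt2\}$. Below, $O$ is always an open ball or an open annulus, and $O_\tau=\{x\in O:\dist(x,\partial O)<1/\tau\}$. A function $\Phi$, smooth near $\overline O$, is \emph{admissible} on $\overline O$ if, at every point of $\overline O$, we have $\nabla\Phi\ne0$ and
\begin{equation}\label{adm}
\nabla^2\Phi[\nu]+\nabla^2\Phi[\xi]<0\qquad\text{for }\nu=\nabla\Phi/|\nabla\Phi|\text{ and all }\xi\in\Xi(\nu).
\end{equation}

\begin{theorem}\label{thm:carl}
Let $\Phi$ be admissible on $\overline O$. There is $C=C(O,\Phi)$ such that the following holds whenever $\tau\ge C$, $0<r\le1$ and $x_0+rO\subset G$. With $\theta(x)=e^{-\tau\Phi((x-x_0)/r)}$, every localized solution satisfies
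\[
\|\theta v\|_{x_0+rO}\le C\big(r^4\tau^{-3}\|\theta f\|_{x_0+rO}+r^2\tau^{-1}\|\theta g\|_{x_0+rO}+\tau\|\theta v\|_{x_0+rO_\tau}\big).
\]
\end{theorem}

No derivative of $g$ appears here, which is why $\mathbf B$ need only be bounded. The second estimate is the core of the paper.

\begin{theorem}\label{thm:prop}
Let $S\subset G$ be measurable. Assume that $S$ contains a ball, or that $n\le3$ and $|S|>0$. There is $C=C(G,S,M)$ such that, for every $\Lambda\ge1$ and every localized solution with
\begin{equation}\label{ineq}
|f|\le(\Lambda+M)|v|+|f_0|,\qquad |g|\le M|v|,\qquad f_0\in L^2_\F(0,T;L^2(G)^m),
\end{equation}
we have
\[
\|v\|_G\le e^{C\Lambda^{1/3}}\big(\|v\|_S+\|f_0\|_G\big).
\]
\end{theorem}

\begin{remark}
For $n\ge2$, the weight $-|x|^{-\gamma}$ is admissible only if $\gamma>\sqrt2-1$. The resulting three-ball inequalities allow the doubling index to grow like a negative power of the radius. We show that, for $n\le3$, it nevertheless decreases on average. To this end we pass to a limit of normalized logarithms of solutions, which satisfies a degenerate elliptic inequality, and we study the maximum of this limit over balls.

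The strategy of subdividing cubes until most doubling indices are small is due to Logunov and Malinnikova \cite{LM}. The use of the divergence theorem in the center variable has a counterpart in the covariance bound of \cite[Lemma 4.4]{WZ}. Both works rely on a monotonicity property, which is replaced here by Proposition \ref{prop:key}.
\end{remark}

Section \ref{s2} collects some tools, and Section \ref{s3} contains the proof of Theorem \ref{thm:carl}. Theorem \ref{thm:prop} is proved in Section \ref{s4}, Theorem \ref{thm:obs} in Section \ref{s5}, and Theorem \ref{thm:main} in Section \ref{s6}. The lemmas of Section \ref{s2} are proved in the appendix.

\section{Preliminary results}\label{s2}

For a solution of \eqref{adj} put $\cE(t)=(\E|z(t)|^2_{L^2(G)})^{1/2}$. It\^o's formula and Gronwall's inequality give
\begin{equation}\label{energy}
\cE(t)^2+\E\int_s^t|z|_{H^2(G)}^2dt'\le C\cE(s)^2,\qquad 0\le s\le t\le T.
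\end{equation}

Write $\xi\in\Xi(\nu)$ as $\xi=a\nu+\xi'$ with $\xi'\perp\nu$. Then $|\xi'|^2=2-(a-1)^2=(1-a^2)+2a$. Since $(1-a^2)^2+(2a)^2=(1+a^2)^2$, we get
\begin{equation}\label{xi}
|\xi'|\le\sqrt2,\qquad|\xi'|^2\le\sqrt2\,(1+a^2).
\end{equation}
For $\Phi=-1/|x|$ the left side of \eqref{adm} equals $|x|^{-3}(|\xi'|^2-2(1+a^2))$. Hence $-1/|x|$ is admissible away from the origin.

Let $\cH$ be the Hilbert space of progressively measurable processes $X$ on $\R$ with $\E\int_\R|X|^2dt<\infty$, where $\mathcal F_t=\mathcal F_0$ for $t<0$. We regard $v,f,g$ as $\cH$-valued functions of $x$, so that $\|\cdot\|_S$ is the norm of $L^2(S;\cH)$. For a real function of $x$, $\|\cdot\|_S$ denotes the norm of $L^2(S)$.

\begin{lemma}\label{lem:cacc}
Let $B_{2\rho}(x)\subset G$. The following hold with $C=C(n)$.

{\rm(i)} A localized solution, and each of its components, satisfies
\[
\rho\|\nabla v\|_{B_\rho(x)}\le C\big(\|v\|_{B_{2\rho}(x)}+\rho^4\|f\|_{B_{2\rho}(x)}+\rho^2\|g\|_{B_{2\rho}(x)}\big).
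\]
The same is true, with $g=0$, if $v\in H^2(G;\cH)$ and $\Delta^2v=f$.

{\rm(ii)} If $u\in H^1(G)$ or $u\in H^1(G;\cH)$, and $|B_\rho(x)\setminus S|\le\delta|B_\rho|$, then
\[
\|u\|_{B_\rho(x)\setminus S}\le C\delta^{1/(n+2)}\big(\|u\|_{B_\rho(x)}+\rho\|\nabla u\|_{B_\rho(x)}\big).
\]
\end{lemma}

The next lemma is H\"ormander's Carleman estimate \cite[Chapter VIII]{Ho}, with a complex parameter.

\begin{lemma}\label{lem:ell}
Let $\Phi$ be admissible on $\overline O$. There is $C=C(O,\Phi)$ such that
\[
(\tau^2+|\mu|)\,|e^{-\tau\Phi}u|_{L^2(O)}\le C\tau^{1/2}|e^{-\tau\Phi}(\Delta+\mu)u|_{L^2(O)}
\]
for all $\tau\ge C$, all $\mu\in\mathbb C$ with $|\operatorname{Re}\mu|=|\operatorname{Im}\mu|$, and all $u\in H^2(O;\mathbb C)$ with compact support.
\end{lemma}

We also use a compactness statement from the theory of large deviations (cf.\ \cite[Section 4.1]{DZ}).

\begin{lemma}\label{lem:ld}
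Let $\|\varrho_j\|_{B_8}\le1$ and $N_j\to\infty$. There are a subsequence and an upper semicontinuous function $\psi:B_8\to[-\infty,0]$ such that
\[
\liminf_{j\to\infty}\frac{\log\|e^{-N_j\Phi}\varrho_j\|_{\mathcal O}}{N_j}\ge\sup_{\mathcal O}(\psi-\Phi),\qquad
\limsup_{j\to\infty}\frac{\log\|e^{-N_j\Phi}\varrho_j\|_{\mathcal K}}{N_j}\le\max_{\mathcal K}(\psi-\Phi)
\]
for every open $\mathcal O\subset B_8$, every compact $\mathcal K\subset B_8$, and every $\Phi$ that is continuous near the set in question.
\end{lemma}

\section{Proof of the Carleman estimate}\label{s3}

\begin{proof}[Proof of Theorem \ref{thm:carl}]
{\bf Step 1.} We first prove an elliptic estimate. Let $\lambda\in\R$ and $\mu^2=-i\lambda$. Then $|\operatorname{Re}\mu|=|\operatorname{Im}\mu|$ and $\Delta^2+i\lambda=(\Delta+\mu)(\Delta-\mu)$. Two applications of Lemma \ref{lem:ell} give
\begin{equation}\label{bi}
(\tau^4+|\lambda|)\,|e^{-\tau\Phi}u|_{L^2(O)}\le C\tau|e^{-\tau\Phi}(\Delta^2+i\lambda)u|_{L^2(O)}
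\end{equation}
for compactly supported $u\in H^4(O)$.

Now assume only that $u$ and $F=(\Delta^2+i\lambda)u$ belong to $L^2(O)$, so that $u\in H^4_{\rm loc}(O)$. Take a cutoff $\zeta$ with $|\nabla^k\zeta|\le C\tau^k$ for $k\le4$, equal to $0$ where $\dist(\cdot,\partial O)\le1/(3\tau)$ and to $1$ where $\dist(\cdot,\partial O)\ge2/(3\tau)$. Apply the interior estimate for $\Delta^2$ on the balls of radius $1/(4\tau)$ centered in the support of $\nabla\zeta$. These balls lie in $O_\tau$, and on each of them $e^{-\tau\Phi}$ varies by a bounded factor. Hence
\begin{align*}
|e^{-\tau\Phi}[\Delta^2,\zeta]u|_{L^2(O)}&\le C|e^{-\tau\Phi}\Delta^2u|_{L^2(O_\tau)}+C\tau^4|e^{-\tau\Phi}u|_{L^2(O_\tau)}\\
&\le C|e^{-\tau\Phi}F|_{L^2(O)}+C(\tau^4+|\lambda|)|e^{-\tau\Phi}u|_{L^2(O_\tau)}.
\end{align*}
Using \eqref{bi} for $\zeta u$, we obtain
\begin{equation}\label{bi2}
|e^{-\tau\Phi}u|_{L^2(O)}\le\frac{C\tau}{\tau^4+|\lambda|}|e^{-\tau\Phi}F|_{L^2(O)}+C\tau|e^{-\tau\Phi}u|_{L^2(O_\tau)}.
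\end{equation}

{\bf Step 2.} We take the Fourier transform in time. Put
\[
\hat v(\lambda)=\int e^{-i\lambda t}v\,dt,\qquad\hat f(\lambda)=\int e^{-i\lambda t}f\,dt,\qquad\check g(\lambda)=\int e^{-i\lambda t}g\,dW(t).
\]
For each $\lambda$, It\^o's formula and \eqref{loc} give $(\Delta^2+i\lambda)\hat v=\hat f+\check g$ almost surely. Apply \eqref{bi2} to the components of $\hat v(\lambda,x_0+r\,\cdot)$, with $r^4\lambda$ in place of $\lambda$. This gives
\[
|\theta\hat v|_{L^2(x_0+rO)}\le C\omega(\lambda)|\theta(\hat f+\check g)|_{L^2(x_0+rO)}+C\tau|\theta\hat v|_{L^2(x_0+rO_\tau)},\qquad\omega(\lambda)=\frac{r^4\tau}{\tau^4+r^4|\lambda|}.
\]
We have $\omega\le r^4\tau^{-3}$ and $\int_\R\omega^2d\lambda=2r^4\tau^{-2}$. By It\^o's isometry, $\E|\theta\check g(\lambda)|^2_{L^2(x_0+rO)}=\|\theta g\|^2_{x_0+rO}$ for every $\lambda$. We square the inequality, take expectations and integrate in $\lambda$. Plancherel's theorem then gives the result.
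\end{proof}

For the rest of this section and in Section \ref{s4}, $(v,f,g)$ satisfies \eqref{ineq}. We fix $\varepsilon>\|f_0\|_G$ and put
\[
\kappa=\Lambda^{1/3},\qquad\varrho(x)=|v(\cdot,x)|_\cH+\varepsilon.
\]
Then $\varrho\in H^1(G)$ and $|\nabla\varrho|\le|\nabla v|_\cH$.

\begin{proposition}\label{prop:rho}
In the setting of Theorem \ref{thm:carl}, assume that $r=1$ or $n\le3$. There is $C=C(O,\Phi,M)$ such that
\[
\|\theta\varrho\|_{x_0+rO}\le C\tau^n\|\theta\varrho\|_{x_0+rO_\tau}\qquad\text{for }\tau\ge C\max\{1,r\kappa\}.
\]
\end{proposition}

\begin{proof}
Since $r^4\tau^{-3}\Lambda\le(r\kappa/\tau)^3$, the terms containing $|v|$ in \eqref{ineq} can be absorbed in Theorem \ref{thm:carl}. Since $r^4\le r^{n/2}$, this leaves
\[
\|\theta\varrho\|_{x_0+rO}\le C\tau\|\theta v\|_{x_0+rO_\tau}+C\varepsilon r^{n/2}\max\theta,
\]
the maximum being taken over $x_0+r\overline O$. As $\Phi$ has no critical point, it attains its minimum over $\overline O$ at some $y\in\partial O$. The set $x_0+r(O\cap B_{1/\tau}(y))$ lies in $x_0+rO_\tau$ and has measure at least $c(r/\tau)^n$. On it, $\theta\ge c\max\theta$. Hence $\varepsilon r^{n/2}\max\theta\le C\tau^{n/2}\|\theta\varrho\|_{x_0+rO_\tau}$.
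\end{proof}

\section{Proof of the propagation of smallness}\label{s4}

We begin with balls, in any dimension.

\begin{proposition}\label{prop:ball}
For each ball $B\subset G$ there is $C=C(G,B,M)$ such that $\|\varrho\|_G\le e^{C\kappa}\|\varrho\|_B$.
\end{proposition}

\begin{proof}
{\bf Step 1.} Let $B_R(y)\subset G$ and $0<d\le R/2$. Apply Proposition \ref{prop:rho} with $r=1$, $x_0=y$, $O=\{R/8<|x|<R\}$ and $\Phi=-1/|x|$. If $\tau d\ge2$, then $\theta\le e^{\tau/(R-d/2)}$ on the outer part of $y+O_\tau$, while $\theta\ge e^{\tau/(R-d)}$ on $B_{R-d}(y)$. Therefore
\begin{equation}\label{three}
\|\varrho\|_{B_{R-d}(y)}\le e^{C\tau}\|\varrho\|_{B_{R/4}(y)}+C\tau^ne^{-c\tau d}\|\varrho\|_G\qquad\text{if }\tau\ge C\kappa,\ \tau d\ge2,
\end{equation}
with constants that depend only on $n,R,M$.

{\bf Step 2.} We move away from the boundary. It\^o's formula gives
\[
2\|\Delta v\|_G^2\le2\|f\|_G\|v\|_G+\|g\|_G^2\le C\Lambda\|\varrho\|_G^2.
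\]
Thus $\|\nabla v\|_G\le(\|v\|_G\|\Delta v\|_G)^{1/2}\le C\Lambda^{1/4}\|\varrho\|_G$. Let $\Gamma_d=\{x\in G:\dist(x,\Gamma)<2d\}$. By Poincar\'e's inequality in this layer,
\[
\|\varrho\|_{\Gamma_d}\le C(d\Lambda^{1/4}+d^{1/2})\|\varrho\|_G\le\tfrac12\|\varrho\|_G
\]
for $d=c_0\Lambda^{-1/4}$ with $c_0$ small.

Let $R$ be a radius for the interior ball condition of $G$; we may assume $2c_0\le R$. For each $x\in G\setminus\Gamma_d$ there is $y$ with $B_d(x)\subset B_{R-d}(y)$ and $B_R(y)\subset G$. The set $G\setminus\Gamma_d$ is covered by at most $Cd^{-n}$ such balls $B_d(x)$. So $\|\varrho\|_{B_{R-d}(y)}\ge cd^{n/2}\|\varrho\|_G$ for one of these points $y$.

Take $\tau=C_1\kappa$ in \eqref{three}. Since $\tau d=C_1c_0\Lambda^{1/12}$, the last term can be absorbed if $C_1$ is large, uniformly in $\Lambda\ge1$. Call a set $S'$ \emph{heavy} if $\|\varrho\|_G\le e^{C\kappa}\|\varrho\|_{S'}$, with $C$ independent of $v,\varepsilon,\Lambda$. We have shown that $\{x\in G:\dist(x,\Gamma)\ge R/2\}$ is heavy.

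{\bf Step 3.} Choose a compact connected set $\mathcal K\subset G$ containing this set and the center of $B$. Let $R'>0$ be smaller than $\dist(\mathcal K,\Gamma)$ and than the radius of $B$. Cover $\mathcal K$ by finitely many balls $B_{R'/8}(y_i)$ with $y_i\in\mathcal K$, one of the $y_i$ being the center of $B$. Some $B_{R'/2}(y_i)$ is heavy.

Use \eqref{three} with radius $R'$, $d=R'/2$, and $\tau$ a large multiple of $\kappa$. It shows that $B_{R'/4}(y_i)$ is heavy whenever $B_{R'/2}(y_i)$ is. In that case $B_{R'/2}(y_k)$ is heavy for all $k$ with $|y_k-y_i|\le R'/4$. Since $\mathcal K$ is connected, we reach $B$ in a bounded number of steps.
\end{proof}

From now on in this section, $n\le3$. A cube of side $r$ is then contained in the concentric open ball of radius $r$. Let $q_*=[-1/2,1/2]^n$. The next proposition concerns the limit problem.

\begin{proposition}\label{prop:key}
Let $n\le3$. There is an integer $K=K(n)>10$ with the following property. Let $\psi:B_8\to[-\infty,0]$ be upper semicontinuous, with $\max_{\overline{B_2}}\psi\ge-1$. Suppose that
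\begin{equation}\label{cp}
\sup_O(\psi-\Phi)\le\max_{\partial O}(\psi-\Phi)
\end{equation}
whenever $\overline O\subset B_8$ and $\Phi$ is admissible on $\overline O$. Put
\[
U(x,r)=\max_{\overline{B_r(x)}}\psi,\qquad D(x)=\max\{U(x,9/K)-U(x,1/K),\,1/K\}.
\]
Then $U(x,1/K)\ge-13K$ for $x\in q_*$, and $\int_{q_*}\log D\,dx\le-1$.
\end{proposition}

\begin{proof}
{\bf Step 1.} We study the dependence on $r$. Let $x\in B_1$ and $0<r_1<r<r_2\le5$. Apply \eqref{cp} on an annulus centered at $x$, with $\Phi(y)=c_1-c_2/|y-x|$ and $c_2>0$. It shows that if $U(x,r_i)\le c_1-c_2/r_i$ for $i=1,2$, then $U(x,r)\le c_1-c_2/r$.

We have $-1\le U(x,3)\le U(x,4)\le0$. If $U(x,r_1)=-\infty$ for some $r_1<3$, then taking $r_2=4$, $c_1=c_2/4$ and $c_2\to\infty$ would give $U(x,3)=-\infty$. So $U$ is finite, and $U(x,\cdot)$ is a nondecreasing convex function of $-1/r$. Its slope between $r=3$ and $r=4$ is at most $12$. Writing $U_r$ for the right derivative, we get for $0<r\le3$
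\begin{equation}\label{mono}
r\mapsto r^2U_r(x,r)\text{ is nondecreasing},\qquad0\le r^2U_r\le12,\qquad U(x,r)\ge-1-\frac{12}r.
\end{equation}
This gives the first assertion for every $K$. Since $U(x',r)\le U(x,r+|x-x'|)$, the function $U$ is locally Lipschitz in $\mathcal D=B_1\times(0,3)$.

{\bf Step 2.} We transfer \eqref{cp} to $U$. Suppose that $\Phi$ is smooth, that $\psi-\Phi$ has a finite local maximum at $y_0$, and that $\nabla\Phi(y_0)=k\nu$ with $k>0$ and $|\nu|=1$. Then
\begin{equation}\label{visc}
\nabla^2\Phi(y_0)[\nu]+\nabla^2\Phi(y_0)[\xi]\ge0\quad\text{for some }\xi\in\Xi(\nu).
\end{equation}
Otherwise $\Phi+|y-y_0|^4$ would be admissible on a small ball around $y_0$ and would violate \eqref{cp}.

Now let a quadratic polynomial $\Theta$, with Hessian $H$ in the variables $(x,r)$, touch $U$ from above at $(x_0,r_0)\in\mathcal D$. Choose $y_0\in\overline{B_{r_0}(x_0)}$ with $\psi(y_0)=U(x_0,r_0)$. For $(x,r)$ near $(x_0,r_0)$,
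\begin{equation}\label{cone}
\Theta(x,r)\ge\psi(y)\quad\text{whenever }|y-x|\le r.
\end{equation}
In particular, the restriction of $\Theta$ to the cone $\{(x,r):|y_0-x|\le r\}$ has a local minimum at $(x_0,r_0)$. If $\nabla\Theta(x_0,r_0)=0$, then $H$ is nonnegative on a half-space of directions, so $H\ge0$.

Otherwise $(x_0,r_0)$ lies on the boundary of the cone, and
\[
\nabla\Theta(x_0,r_0)=k(\nu,1),\qquad\nu=(y_0-x_0)/r_0,\qquad0<k\le12/r_0^2.
\]
The upper bound for $k$ comes from \eqref{mono}. Let $\Pi$ be the orthogonal projection onto $\nu^\perp$. Taylor's formula gives
\[
\Theta(x_0+X,|y_0+Y-x_0-X|)=\psi(y_0)+k\nu\cdot Y+\tfrac12\cQ(X,Y)+O(|X|^3+|Y|^3),
\]
where
\[
\cQ(X,Y)=H\big[\big(X,\nu\cdot(Y-X)\big)\big]+\frac k{r_0}|\Pi(Y-X)|^2.
\]
By \eqref{cone}, $\cQ(X,0)\ge0$ for all $X$. Hence, for $\epsilon>0$, the function $X\mapsto\cQ(X,Y)+\epsilon|X|^2$ has a unique minimizer $X=LY$, and $L$ is linear. By \eqref{cone} again,
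\[
\Phi(y_0+Y)=\Theta(x_0+LY,|y_0+Y-x_0-LY|)
\]
touches $\psi$ from above at $y_0$. Its gradient there is $k\nu$, and
\[
\nabla^2\Phi(y_0)[Y]=\cQ(LY,Y)\le\cQ(X,Y)+\epsilon|X|^2\qquad\text{for all }X,Y.
\]
We apply \eqref{visc} and let $\epsilon\to0$, using the compactness of $\Xi(\nu)$. We obtain one vector $\xi=a\nu+\xi'\in\Xi(\nu)$ such that
\begin{equation}\label{two}
\cQ(X_1,\nu)+\cQ(X_2,\xi)\ge0\qquad\text{for all }X_1,X_2\in\R^n.
\end{equation}

{\bf Step 3.} We deduce from \eqref{two} that
\begin{equation}\label{semi}
H[Z]\ge-\frac{10k}{r_0}|Z|^2\qquad\text{for all }Z\in\R^{n+1},
\end{equation}
and that
\begin{equation}\label{main}
H_{rr}+\frac14\tr(\Pi H_{xx})\ge-\Big(\sqrt2-1+\frac{n-1}4\Big)\frac k{r_0}.
\end{equation}

Let $Z=(X,\rho)$ with $b:=\nu\cdot X+\rho\ne0$. Taking $X_1=X/b$ and $X_2=aX/b$ in \eqref{two} gives
\[
(1+a^2)H[Z]\ge-\frac k{r_0}\big(|\Pi X|^2+|b\xi'-a\Pi X|^2\big).
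\]
Since $|\xi'|^2\le2$ and $b^2\le2|Z|^2$, this implies \eqref{semi}. The case $b=0$ follows by continuity.

For a unit vector $e\perp\nu$ write $H_{ee}=H[(e,0)]$. Then $H_{ee}+k/r_0=\cQ(e,0)\ge0$. If $\xi'=0$, the choice $X_1=X_2=0$ gives $H_{rr}\ge0$, and \eqref{main} follows. If $\xi'\ne0$, put $e=\xi'/|\xi'|$ and choose $X_1=-ae/2$, $X_2=e/2$. The mixed terms cancel, and \eqref{two} becomes
\[
(1+a^2)\Big(H_{rr}+\frac14\Big(H_{ee}+\frac k{r_0}\Big)\Big)+\frac k{r_0}\big(|\xi'|^2-|\xi'|\big)\ge0.
\]
By \eqref{xi},
\[
|\xi'|^2-|\xi'|\le(1-2^{-1/2})|\xi'|^2\le(\sqrt2-1)(1+a^2).
\]
Completing $e$ to an orthonormal basis of $\nu^\perp$, we also get $H_{ee}+k/r_0\le\tr(\Pi H_{xx})+(n-1)k/r_0$. This proves \eqref{main}.

{\bf Step 4.} We integrate \eqref{main} in $x$. A continuous function on an open convex set is convex if every quadratic polynomial touching it from above has a nonnegative Hessian (cf.\ \cite{ALL}). Indeed, if convexity fails along a segment, one can touch the function from above, near the segment, by a polynomial that is strictly concave along the segment and very convex across it. So \eqref{semi} shows that $U$ is locally semiconvex in $\mathcal D$.

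By Alexandrov's theorem, $U$ has a second order Taylor expansion at almost every point. At such a point, Steps 2 and 3 apply to the Taylor polynomial plus an arbitrarily small positive quadratic form. Hence either $\nabla U=0$, or $\nabla U=k(\nu,1)$ and $H=\nabla^2U$ satisfies \eqref{semi} and \eqref{main}.

Fix a smooth nondecreasing $\beta:\R\to[0,1]$ with $\beta(k)=0$ for $k\le1$, $\beta(k)=1$ for large $k$, and $k\beta'(k)\le1/100$. Put
\[
F(k)=\int_0^k\frac{\beta(s)}s\,ds,\qquad V(p)=\beta(|p|)\frac p{|p|}\quad(p\in\R^n).
\]
For a smooth function $u(x,r)$,
\begin{equation}\label{div}
\partial_rF(u_r)+\tfrac14\operatorname{div}_xV(\nabla_xu)=\tr\big(\mathcal A(\nabla u)\nabla^2u\big).
\end{equation}
Here $\mathcal A$ is the block diagonal matrix with blocks $\frac14\nabla V$ and $F'$. It is bounded, continuous and positive semidefinite, and $\mathcal A(0)=0$. At almost every point with $\nabla U=k(\nu,1)\neq0$, the bounds \eqref{semi} and \eqref{main} and the assumption $n\le3$ give
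\begin{align*}
\tr\big(\mathcal A(\nabla U)H\big)&=\frac{\beta(k)}k\Big(H_{rr}+\frac14\tr(\Pi H_{xx})\Big)+\frac{\beta'(k)}4H[(\nu,0)]\\
&\ge-\Big(\sqrt2-\frac12+\frac1{40}\Big)\frac1r\ge-\frac{0.94}r.
\end{align*}
Apply \eqref{div} to mollifications of $U$. Their first and second derivatives converge almost everywhere. By semiconvexity, the right side of \eqref{div} is locally bounded from below, uniformly in the mollification. Fatou's lemma therefore gives
\[
\partial_rF(U_r)+\tfrac14\operatorname{div}_xV(\nabla_xU)\ge-\frac{0.94}r\qquad\text{in the sense of distributions in }\mathcal D.
\]

Fix $\zeta\in C_c^\infty(B_1)$ with $\zeta\ge\chi_{q_*}$ and $\int\zeta\le1.01$, and put $\mathcal I(r)=\int\zeta F(U_r)\,dx$. Since $|V|\le1$, we get $\mathcal I'\ge-0.95/r-C$ in the sense of distributions. By \eqref{mono}, $\mathcal I\le C$ on $(1,3)$. Moreover $F\ge0$ and $F(k)\ge\log\max\{k,1\}-C$. Thus
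\begin{equation}\label{avg}
\int_{q_*}\log\max\{U_r(x,r),1\}\,dx\le0.95\log\frac1r+C\qquad\text{for a.e. }r\in(0,1),
\end{equation}
with $C=C(n)$.

{\bf Step 5.} Let $K>10$ and choose $r\in(9/K,10/K)$ for which \eqref{avg} holds. By \eqref{mono},
\[
U(x,9/K)-U(x,1/K)\le r^2U_r(x,r)\int_{1/K}^r\frac{ds}{s^2}\le\frac{100}KU_r(x,r).
\]
Hence $\int_{q_*}\log D\,dx\le-0.05\log K+C$. This is at most $-1$ if $K$ is large.
\end{proof}

\begin{remark}\label{rem:dim}
The argument needs the constant $\sqrt2-1+(n-1)/4$ in \eqref{main} to be less than $1$. This holds exactly when $n\le3$, and it is the reason for the restriction on the dimension.
\end{remark}

We return to $\varrho$. Let $q$ be a cube with side $r_q\le1$ and center $c_q$, such that $B_{8r_q}(c_q)\subset G$. Its mass and its doubling index are
\[
\fm(q)=\|\varrho\|_{B_{2r_q}(c_q)},\qquad N(q)=\log\frac{\|\varrho\|_{B_{8r_q}(c_q)}}{\fm(q)}.
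\]
The \emph{children} of $q$ are the $K^n$ cubes of side $r_q/K$ into which it is divided. They satisfy the same conditions as $q$.

\begin{lemma}\label{lem:step}
Let $n\le3$. There are $p,\gamma\in(0,1)$ and $N_0\ge1$, independent of $v,\varepsilon,\Lambda$ and $q$, with the following property. If $N\ge\max\{N(q),N_0,N_0r_q\kappa\}$, then the children $q'$ of $q$ satisfy
\[
\fm(q')\ge e^{-14KN}\fm(q),\qquad K^{-n}\sum_{q'}\max\{N(q'),N/K\}^p\le\gamma N^p.
\]
\end{lemma}

\begin{proof}
Put $p=1/(2\log^2(13K))$ and $\gamma=1-p/4$. Suppose that the conclusion fails for $N_0=j$, for every $j\ge1$, with $N=N_j$ and with data that depend on $j$. Let $\varrho_j$ be the corresponding function $\varrho(c_q+r_q\,\cdot)$, normalized by $\|\varrho_j\|_{B_8}=1$. Then $\|\varrho_j\|_{B_2}\ge e^{-N_j}$. Let $\psi$ be given by Lemma \ref{lem:ld}, so that $\max_{\overline{B_2}}\psi\ge-1$.

Let $\Phi$ be admissible on $\overline O\subset B_8$. Since $N_j\ge j\max\{1,r_q\kappa\}$, Proposition \ref{prop:rho} applies with $\tau=N_j$ for large $j$. By Lemma \ref{lem:ld},
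\[
\sup_O(\psi-\Phi)\le\max_{\overline{O_\tau}}(\psi-\Phi)\qquad\text{for every fixed }\tau.
\]
Letting $\tau\to\infty$ and using upper semicontinuity, we get \eqref{cp}. So Proposition \ref{prop:key} applies.

After rescaling, $q=q_*$; write $N_j(q')$ for the index of a child $q'$ with respect to $\varrho_j$. For $x\in q'$ we have $\overline{B_{1/K}(x)}\subset B_{2/K}(c_{q'})$ and $\overline{B_{8/K}(c_{q'})}\subset\overline{B_{9/K}(x)}$. Lemma \ref{lem:ld} with $\Phi=0$ gives
\[
\liminf_j\frac{\log\|\varrho_j\|_{B_{2/K}(c_{q'})}}{N_j}\ge U(x,1/K)\ge-13K,\qquad\limsup_j\frac{N_j(q')}{N_j}\le D(x).
\]
So the first inequality of the lemma holds for large $j$. Next, $|\log D|\le\log(13K)$, and $e^s\le1+s+s^2$ for $|s|\le1$. Therefore
\[
\limsup_jK^{-n}\sum_{q'}\max\Big\{\frac{N_j(q')}{N_j},\frac1K\Big\}^p\le\int_{q_*}D^p\,dx\le1-p+p^2\log^2(13K)=1-\frac p2<\gamma.
\]
The second inequality thus also holds for large $j$, which is a contradiction.
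\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
It suffices to prove $\|\varrho\|_G\le e^{C\kappa}\|\varrho\|_S$ and then to let $\varepsilon\downarrow\|f_0\|_G$. If $S$ contains a ball, this is Proposition \ref{prop:ball}. Let $n\le3$ and $|S|>0$. Put
\[
X(q)=\max\{N(q),N_0r_q\kappa\},\qquad\delta(q)=\frac{|B_{2r_q}(c_q)\setminus S|}{|B_{2r_q}|},\qquad N_1^p=4\Big(1+\frac{N_0^p}{1-\gamma}\Big).
\]

{\bf Step 1.} We consider a cube with $X(q)\le N_1$. Then $r_q^4\Lambda\le N_1^3$, and $r_q^4\varepsilon\le r_q^{n/2}\varepsilon\le C\fm(q)$. Lemma \ref{lem:cacc}(i) and \eqref{ineq} give
\[
r_q\|\nabla\varrho\|_{B_{2r_q}(c_q)}\le C\|\varrho\|_{B_{4r_q}(c_q)}\le Ce^{N_1}\fm(q).
\]
By Lemma \ref{lem:cacc}(ii), there is $\delta_1>0$, independent of $v,\varepsilon,\Lambda$ and $q$, such that
\begin{equation}\label{good}
X(q)\le N_1\ \text{ and }\ \delta(q)\le\delta_1\quad\Longrightarrow\quad\fm(q)\le2\|\varrho\|_S.
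\end{equation}

{\bf Step 2.} We choose a starting cube $q_0$, centered at a density point of $S$, with side $r_0\le1$ and $B_{8r_0}(c_{q_0})\subset G$. Given $q_j$, choose $q_{j+1}$ uniformly at random among its children. Let $\mathsf E$ denote the expectation for this auxiliary choice. The balls $B_{2r_q}(c_q)$ of one generation have bounded overlap and lie in $B_{3r_0}(c_{q_0})$. Hence
\[
\mathsf E\,\delta(q_j)\le Cr_0^{-n}|B_{3r_0}(c_{q_0})\setminus S|\le\delta_1/4\qquad\text{for all }j,
\]
if $r_0$ is small enough. We fix such a $q_0$. It does not depend on $v,\varepsilon,\Lambda$. Put $X_j=X(q_j)$. Proposition \ref{prop:ball} gives $\|\varrho\|_G\le e^{C\kappa}\fm(q_0)$, and hence $X_0\le C\kappa$.

{\bf Step 3.} Apply Lemma \ref{lem:step} to $q_j$ with $N=\max\{X_j,N_0\}$. Since $N_0r_{q_{j+1}}\kappa\le N/K$, we get $\mathsf EX_{j+1}^p\le\gamma\mathsf EX_j^p+N_0^p$. Therefore
\[
\mathsf EX_j^p\le\gamma^jX_0^p+\frac{N_0^p}{1-\gamma}.
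\]
Let $\ell\ge0$ be the least integer with $\gamma^\ell X_0^p\le1$. Then $\ell\le C(1+\log\kappa)\le C\kappa^p$ and $\mathsf EX_\ell^p\le N_1^p/4$. As $p<1$, we also have
\[
\mathsf E\Big(\sum_{j<\ell}(X_j+N_0)\Big)^p\le\sum_{j<\ell}(\mathsf EX_j^p+N_0^p)\le C\kappa^p.
\]
By Markov's inequality, for a suitable $C$, each of the three events
\[
X_\ell>N_1,\qquad\delta(q_\ell)>\delta_1,\qquad\sum_{j<\ell}(X_j+N_0)>C\kappa
\]
has probability at most $1/4$. Choose $q_1,\dots,q_\ell$ so that none of them occurs. The first inequality of Lemma \ref{lem:step} gives $\fm(q_0)\le e^{C\kappa}\fm(q_\ell)$, and \eqref{good} gives $\fm(q_\ell)\le2\|\varrho\|_S$. This completes the proof.
\end{proof}

\section{Proof of the observability estimate}\label{s5}

Theorem \ref{thm:prop} involves all components of the solution. The next proposition, valid in every dimension, recovers them from the first one. It uses a growth lemma at density points, in the spirit of Landis and Nadirashvili (see \cite{MV}).

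\begin{proposition}\label{prop:casc}
Let $|G_1|>0$, and let {\rm(i)} and {\rm(ii)} of Assumption \ref{as} hold. Put $\vartheta=65^{1-m}$. There are $C>0$ and a measurable set $G_*\subset G_1$ of positive measure, containing a ball if $G_1$ does, with the following property. For every interval $J=(t_0,t_0+h)\subset I$, with $J'=(t_0+h/4,t_0+3h/4)$, every solution of \eqref{adj} satisfies
\[
\|z\|_{J'\times G_*}\le Ch^{-2}\|z_1\|_{J\times G_1}^\vartheta\,\cE(t_0)^{1-\vartheta}.
\]
\end{proposition}

\begin{proof}
By \eqref{energy} and homogeneity we may assume $\cE(t_0)=1$. Let $\delta_0=\delta_0(n,M,\sigma)>0$ be a small number, to be fixed below. Put $S_1=G_1$ and
\[
S_{j+1}=\big\{x\in S_j:\ B_{2R_j}(x)\subset G,\ \ |B_\rho(x)\setminus S_j|\le\delta_0|B_\rho|\text{ for all }\rho\le R_j\big\}.
\]
By the Lebesgue density theorem, we can choose $R_j\in(0,1)$ so that $|S_{j+1}|>0$, and so that $S_{j+1}$ contains a ball if $S_j$ does. Set $G_*=S_m$.

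Let $J_j$ be the interval concentric with $J$ of length $h(1-\frac{j-1}{2m})$, and put $P_j=\sum_{i\le j}\|z_i\|_{J_j\times S_j}$. Since $J_1=J$ and $J_m\supset J'$, it suffices to prove that
\begin{equation}\label{link}
P_{j+1}\le Ch^{-1}P_j^{1/65},\qquad j=1,\dots,m-1.
\end{equation}

{\bf Step 1.} We fix $j$ and introduce some notation. Write $S=S_{j+1}$ and $P=P_j$. Take $w\in C_c^\infty(J_j)$ with $0\le w\le1$, $w=1$ on $J_{j+1}$ and $|w'|\le C/h$. Then $v=wz$ is a localized solution with $f=-\mathbf A^\top v+w'z$ and $g=-\mathbf B^\top v$. By \eqref{energy},
\begin{equation}\label{apri}
\|v\|_G+\|\nabla^2v\|_G+\|\nabla z\|_{J\times G}+\|g\|_G+h\|f\|_G+P\le C.
\end{equation}
By Assumption \ref{as}(i), the $j$-th components of $f$ and $g$ have the form
\[
f_j=-a_{j+1,j}v_{j+1}+\tilde f,\qquad g_j=-b_{j+1,j}v_{j+1}+\tilde g,\qquad h|\tilde f|+|\tilde g|\le C\chi_{J_j}\sum_{i\le j}|z_i|.
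\]
Let $R=2^{-k}\le R_j$ with $k$ an integer, and put
\[
\rho=R^2,\qquad Z=\|v_{j+1}\|_S,\qquad\cR=h^{-1}(R^{-8}P+R^{1/8}).
\]
We shall prove that $Z\le C\cR$ for all such $R$. Since $P\le C$, we may then take $R$ comparable to $P^{8/65}$, or let $R\to0$ if $P=0$. This gives \eqref{link}, because $P_{j+1}\le P+Z$. Below, $C_*$ denotes constants that depend only on $n$ and $M$.

For $0<s\le R$ define
\[
[u]_s^2=\frac1{|B_s|}\int_S\|u\|_{B_s(x)}^2\,dx.
\]
We have $[u]_s\le\|u\|_G$, $[\chi_{S_j}u]_s\le\|u\|_{S_j}$, and $[u]_s\le\|u\|_S+s\|\nabla u\|_G$. Consequently,
\begin{equation}\label{br}
[v_{j+1}]_s\le Z+CR,\qquad[v_j]_s+h[\tilde f]_s+[\tilde g]_s\le C(P+R).
\end{equation}

Let $\varphi\ge0$ be a fixed smooth function supported in $B_1$ with integral one, and put $\varphi_\rho=\rho^{-n}\varphi(\cdot/\rho)$. Convolutions are taken in $x$. We have
\[
\|\varphi_\rho*u\|_S+\rho^4\|(\Delta^2\varphi_\rho)*u\|_S\le C_*[u]_\rho.
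\]
Let $c_j$ be the function provided by Assumption \ref{as}(ii), and put $\bar c=\varphi_\rho*c_j$. On $I\times S$ we have $\bar c\ge\sigma-C_*(M+\sigma)\delta_0$. So, if $\delta_0$ is small,
\begin{equation}\label{cbar}
\frac\sigma2\le\bar c\le M\ \text{ on }I\times S,\qquad\|\varphi_\rho*(c_jv_{j+1})-\bar c\,v_{j+1}\|_S\le M\rho\|\nabla v\|_G\le C\cR.
\end{equation}

{\bf Step 2.} We prove a growth estimate. Let $d\in\{2,4\}$, and suppose that $u$ and $F$ satisfy
\begin{equation}\label{hyp}
s\|\nabla u\|_{B_s(x)}\le C_*\big(\|u\|_{B_{2s}(x)}+s^d\|F\|_{B_{2s}(x)}\big)\qquad\text{for }x\in S,\ s\le R/2.
\end{equation}
Split $B_s(x)$ into its parts inside and outside $S_j$, and use Lemma \ref{lem:cacc}(ii) on the latter. Integrating over $x\in S$ gives
\[
[u]_s\le\|u\|_{S_j}+\eta\big([u]_{2s}+s^d[F]_{2s}\big),\qquad\eta=C_*\delta_0^{1/(n+2)}.
\]
We require $\eta\le2^{-9}$, so that $\eta^k\le R^9$. Iterating over $s=\rho,2\rho,\dots,2^{k-1}\rho=R/2$, and using $\rho^{-d}\le R^{-8}$, we obtain
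\begin{equation}\label{growth}
\rho^{-d}[u]_\rho\le2R^{-8}\|u\|_{S_j}+R\|u\|_G+2\eta\sup_{s\le R}[F]_s.
\end{equation}

{\bf Step 3.} We treat the case $c_j=\pm b_{j+1,j}$. By Lemma \ref{lem:cacc}(i), \eqref{hyp} holds with $u=v_j$, $d=2$ and $F=|g_j|+R^2|f_j|$. By \eqref{apri} and \eqref{br}, $[F]_s\le MZ+C\cR$. Thus \eqref{growth} gives
\[
\rho^{-2}[v_j]_\rho\le C_*\eta Z+C\cR.
\]
For each $x\in S$, $(\varphi_\rho*v_j)(\cdot,x)$ is a real It\^o process that vanishes outside $J$. Apply It\^o's formula to its square and integrate over $S$:
\begin{align*}
\|\varphi_\rho*g_j\|_S^2&=2\E\int_\R\int_S(\varphi_\rho*v_j)\big((\Delta^2\varphi_\rho)*v_j-\varphi_\rho*f_j\big)dx\,dt\\
&\le C_*\big(\rho^{-2}[v_j]_\rho+\rho^2\|f\|_G\big)^2.
\end{align*}
On the other hand, \eqref{br} and \eqref{cbar} give $\|\varphi_\rho*g_j\|_S\ge\frac\sigma2Z-C\cR$. Therefore
\begin{equation}\label{absorb}
\frac\sigma2Z\le C_*\eta Z+C\cR.
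\end{equation}

{\bf Step 4.} We treat the case $c_j=\pm a_{j+1,j}$, where we first remove the noise by averaging in time. Let $\phi\ge0$ be smooth and supported in $(0,R^{1/2})$, with $\int\phi=1$ and $\int|\phi'|\le CR^{-1/2}$. For $X\in\cH$ put
\[
\sT X(t)=\int\phi(s)X(t-s)\,ds,\qquad\sT_1X=(\sT X)'.
\]
These processes are adapted. Thus $\sT$ and $\sT_1$ are bounded operators on $\cH$, with norms at most $1$ and $CR^{-1/2}$.

Apply It\^o's formula to the product of $\sT X$ and $\int_Gv_j\zeta\,dx$, where $\zeta\in C_c^\infty(G)$. There is no covariation term, since $\sT X$ has $C^1$ paths. The stochastic integral has mean zero, since $\E\sup_t|\sT X|^2<\infty$. As $X$ and $\zeta$ are arbitrary, $u=\sT^*v_j\in H^2(G;\cH)$ satisfies
\[
\Delta^2u=F:=-\sT^*(a_{j+1,j}v_{j+1})+\tilde F,\qquad\tilde F=\sT^*\tilde f+\sT_1^*v_j.
\]
By \eqref{br}, for $s\le R$,
\[
[\tilde F]_s\le C(h^{-1}+R^{-1/2})(P+R)\le C\cR,\qquad[F]_s\le MZ+C\cR.
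\]
By Lemma \ref{lem:cacc}(i), \eqref{hyp} holds with $d=4$. Hence \eqref{growth} gives
\[
\|\varphi_\rho*F\|_S=\|(\Delta^2\varphi_\rho)*u\|_S\le C_*\rho^{-4}[u]_\rho\le C_*\eta Z+C\cR.
\]
Since $\sT^*$ commutes with convolution in $x$, we deduce from \eqref{cbar} that
\begin{equation}\label{Tstar}
\|\sT^*(\bar c\,v_{j+1})\|_S\le C_*\eta Z+C\cR.
\end{equation}

Next we compare $v$ with $\sT v$. For $0<s\le1$, the equation, It\^o's isometry and \eqref{apri} show that $v-v(\cdot-s)$ has norm at most $Cs^{1/2}/h$ in $L^2(\R\times\Omega;H^{-2}(G))$. Its norm in $L^2(\R\times\Omega;H^2_0(G))$ is at most $C$. By interpolation,
\[
\|v-\sT v\|_G\le CR^{1/8}h^{-1/2}\le C\cR.
\]
With the inner product of $L^2(S;\cH)$, we now have
\[
\frac\sigma2Z^2\le\langle\bar c\,v_{j+1},v_{j+1}\rangle=\langle\sT^*(\bar c\,v_{j+1}),v_{j+1}\rangle+\langle\bar c\,v_{j+1},v_{j+1}-\sT v_{j+1}\rangle.
\]
Together with \eqref{Tstar}, this gives \eqref{absorb} in this case too.

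Finally we fix $\delta_0$ so small that also $C_*\eta\le\sigma/4$ in \eqref{absorb}. Then $Z\le C\cR$, as required.
\end{proof}

We can now prove the observability estimate. The last step is the telescoping argument of Miller \cite{Mi}.

\begin{proof}[Proof of Theorem \ref{thm:obs}]
{\bf Step 1.} Let $J=(t_0,t_0+h)\subset I$, with midpoint $t_*$, and let $J'$ and $G_*$ be as in Proposition \ref{prop:casc}. Let $s\ge C_0h^{-1/2}$, with $C_0\ge4$ to be chosen, and put $\Lambda=s^3$. Take $w\in C_c^\infty(J')$ with $0\le w\le1$, $|w'|\le C/h$, and $w=1$ for $|t-t_*|\le h/8$. Put
\[
v=we^{-\Lambda|t-t_*|}z,\qquad f_0=w'e^{-\Lambda|t-t_*|}z.
\]
Then $v$ is a localized solution satisfying \eqref{ineq}. We have $h^{-1}\le s^2$ and $\Lambda h/8\ge C_0^2s/8\ge1$. By \eqref{energy},
\[
\|v\|_G\ge c\Lambda^{-1/2}\cE(t_0+h),\qquad\|f_0\|_G\le Cs^2e^{-C_0^2s/8}\cE(t_0).
\]
By Assumption \ref{as}(iii), Theorem \ref{thm:prop} applies with $S=G_*$. It gives
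\[
\cE(t_0+h)\le e^{C_2s}\big(\|z\|_{J'\times G_*}+e^{-C_0^2s/8}\cE(t_0)\big),
\]
with $C_2$ independent of $C_0$. We fix $C_0$ so that $C_0^2/8\ge C_2+2$. By Proposition \ref{prop:casc} and Young's inequality,
\[
\|z\|_{J'\times G_*}\le e^{Cs}\|z_1\|_{J\times G_1}+e^{-(C_2+2)s}\cE(t_0).
\]
Combining the last two estimates and squaring, we find $C_3$ such that
\begin{equation}\label{interp}
\cE(t_0+h)^2\le e^{C_3s}\|z_1\|_{J\times G_1}^2+e^{-s}\cE(t_0)^2\qquad\text{for }s\ge C_0h^{-1/2}.
\end{equation}

{\bf Step 2.} Put $s_k=(1+1/C_3)^ks_0$ and $h_k=C_0^2s_k^{-2}$ for $k\ge0$. Choose $s_0$ so that $\sum_kh_k=|I|$; then $s_0=C|I|^{-1/2}$. Let $T_0=\sup I$ and $T_{k+1}=T_k-h_k$. Since $C_3s_{k+1}=(C_3+1)s_k$, \eqref{interp} gives
\[
e^{-C_3s_k}\cE(T_k)^2-e^{-C_3s_{k+1}}\cE(T_{k+1})^2\le\|z_1\|^2_{(T_{k+1},T_k)\times G_1}.
\]
As $\cE$ is bounded, summing over $k$ yields $\cE(T_0)^2\le e^{C_3s_0}\|z_1\|_{I\times G_1}^2$. Finally, $\cE(T)\le C\cE(T_0)$ by \eqref{energy}.
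\end{proof}

\section{Proof of the null controllability}\label{s6}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $y^T$, and let $z$ range over the solutions of \eqref{adj}. By Theorem \ref{thm:obs}, the map
\[
z_1|_{I\times G_1}\longmapsto\E\int_Gy^T\cdot z(T)\,dx
\]
is a well defined linear functional on a subspace of $L^2_\F(I;L^2(G_1))$. The square of its norm is at most $e^{C/\sqrt{|I|}}\,\E\int_G|y^T|^2dx$. By the Hahn--Banach and Riesz theorems, it is represented by some $u\in L^2_\F(I;L^2(G_1))$ with the same norm.

Extend $u$ by zero, and let $(y,Y)$ be the corresponding solution of \eqref{sys}. In It\^o's formula for $\int_Gy\cdot z\,dx$, the terms containing $\Delta^2$ and $\mathbf A$ cancel. The term $\mathbf BY\cdot z$ cancels with the covariation $-Y\cdot\mathbf B^\top z$. Thus
\[
\E\int_Gy^T\cdot z(T)\,dx-\E\int_Gy(0)\cdot z^0\,dx=\E\int_I\int_{G_1}uz_1\,dx\,dt.
\]
By the choice of $u$, the second term on the left vanishes for every $z^0\in L^2(G)^m$. Since $\mathcal F_0$ is trivial, $y(0)=0$ almost surely.
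\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:cacc}--\ref{lem:ld}}

\begin{proof}[Proof of Lemma \ref{lem:cacc}]
(i) Take $\zeta\in C_c^\infty(B_{2\rho}(x))$ with $0\le\zeta\le1$, $\zeta=1$ on $B_\rho(x)$, and $|\nabla^k\zeta|\le C\rho^{-k}$ for $k=1,2$. It\^o's formula for $\int\zeta^4|v|^2dx$ gives
\[
2\E\iint\Delta v\cdot\Delta(\zeta^4v)\,dx\,dt=\E\iint\zeta^4(2f\cdot v+|g|^2)\,dx\,dt.
\]
In the elliptic case the same identity, with $g=0$, follows by testing with $\zeta^4v$. With all norms taken over $B_{2\rho}(x)$, we deduce that
\[
\rho^2\|\zeta^2\Delta v\|\le C\big(\rho\|\zeta\nabla v\|+\|v\|+\rho^4\|f\|+\rho^2\|g\|\big).
\]
An integration by parts gives $\rho^2\|\zeta\nabla v\|^2\le2\rho^2\|v\|\,\|\zeta^2\Delta v\|+C\|v\|^2$. We insert the first inequality into the second and use Young's inequality.

(ii) Apply H\"older's inequality and the embedding $H^1(B_\rho)\subset L^{2(n+2)/n}(B_\rho)$ to the real function $|u|$ or $|u|_\cH$.
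\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ell}]
By density we may assume $u\in C_c^\infty(O)$. Put $\phi=-\Phi$, $\hbar=1/\tau$, $E=\hbar^2\mu$ and $w=e^{\tau\phi}u$. We have $P:=e^{\tau\phi}(-\hbar^2\Delta-E)e^{-\tau\phi}=P_1+iP_2$, with the symmetric operators
\[
P_1=-\hbar^2\Delta-|\nabla\phi|^2-\operatorname{Re}E,\qquad P_2=-i\hbar(2\nabla\phi\cdot\nabla+\Delta\phi)-\operatorname{Im}E.
\]
Write $|\cdot|_2$ for the norm of $L^2(O)$. We must prove that $(1+|E|)|w|_2\le C\hbar^{-1/2}|Pw|_2$.

The real and imaginary parts of $(Pw,w)$ give
\begin{align*}
|\hbar\nabla w|_2^2&\le|Pw|_2|w|_2+(C+|E|)|w|_2^2,\\
2^{-1/2}|E|\,|w|_2^2&\le|Pw|_2|w|_2+\tfrac14|\hbar\nabla w|_2^2+C|w|_2^2.
\end{align*}
This proves the claim for $|E|\ge E_0$, with $E_0$ a large constant.

Let $|E|\le E_0$. The semiclassical principal symbols are $p_1=|\xi|^2-|\nabla\phi|^2-\operatorname{Re}E$ and $p_2=2\xi\cdot\nabla\phi-\operatorname{Im}E$. At a common zero we have $|\xi|^2-|\nabla\phi|^2=\pm2\xi\cdot\nabla\phi$, because $\operatorname{Re}E=\pm\operatorname{Im}E$. So one of the vectors $\pm\xi/|\nabla\Phi|$ belongs to $\Xi(\nu)$, where $\nu=\nabla\Phi/|\nabla\Phi|$. By \eqref{adm},
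\[
\{p_1,p_2\}=4\big(\nabla^2\phi[\xi]+\nabla^2\phi[\nabla\phi]\big)>0
\]
at such a point. By compactness there is $L>0$ such that
\[
L(p_1^2+p_2^2)+\{p_1,p_2\}\ge c(1+|\xi|^4)\qquad\text{on }\overline O\times\R^n,
\]
uniformly in $E$. For small $\hbar$, the semiclassical G\aa rding inequality (see \cite{LRL}) yields
\[
|Pw|_2^2=|P_1w|_2^2+|P_2w|_2^2+(i[P_1,P_2]w,w)\ge\hbar\Big(\Big(L(P_1^2+P_2^2)+\frac i\hbar[P_1,P_2]\Big)w,w\Big)\ge c\hbar|w|_2^2.
\]
The constants are uniform, since the symbols range over a bounded family.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ld}]
By a diagonal argument we may assume that $L(B)=\lim_jN_j^{-1}\log\|\varrho_j\|_B\in[-\infty,0]$ exists for every open ball $B\subset B_8$ with rational center and radius. Put $\psi(x)=\inf\{L(B):x\in B\}$. The sets $\{\psi<c\}$ are open, so $\psi$ is upper semicontinuous.

If $x\in B\subset\mathcal O$, the lower limit in the lemma is at least $L(B)-\sup_B\Phi\ge\psi(x)-\sup_B\Phi$. Shrinking $B$ proves the first inequality. If $c>\max_{\mathcal K}(\psi-\Phi)$, each point of $\mathcal K$ lies in a small rational ball $B$ with $L(B)-\inf_B\Phi<c$. Finitely many of these balls cover $\mathcal K$, so the upper limit is at most $c$.
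\end{proof}

\end{document}
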